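\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\U{\mathcal U}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title[Firmly metrically nonspreading mappings in $L^p$ spaces]
{Fixed points of firmly metrically nonspreading mappings
in infinite dimensional $L^p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
Let $1<p<\infty$ and let $E$ be a closed subspace of a real $L^p$ space
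which is not isomorphic to a Hilbert space. We prove that every firmly
metrically nonspreading mapping of $E$ into itself has a fixed point, with
no assumption on its orbits, and that its iterates converge in norm at a
geometric rate depending only on $E$. For $p>2$, these mappings are exactly
the identity and the resolvents of the maximal monotone operators which are
strongly monotone with constant $1$. We also show that all firmly
metrically nonspreading self-mappings of an infinite dimensional $L^p$
space, $1<p<\infty$, are nonexpansive if and only if $2\le p\le 5$.
\end{abstract}
\maketitle

\section{Introduction}

By Minty's theorem~\cite{Minty}, the resolvents of maximal monotone
operators in a Hilbert space are its firmly nonexpansive self-mappings.
Firm nonexpansiveness can be expressed by distances alone. Following
Kohsaka~\cite{K}, we call a self-mapping $T$ of a metric space $(X,d)$
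\emph{firmly metrically nonspreading} if
\begin{equation}\label{eq:def}
 2d(Tx,Ty)^2+d(Tx,x)^2+d(Ty,y)^2\le d(Tx,y)^2+d(Ty,x)^2
\end{equation}
for all $x,y\in X$. It is \emph{metrically nonspreading} if this holds
without the terms $d(Tx,x)^2$ and $d(Ty,y)^2$. In CAT(0) spaces,
\eqref{eq:def} is also known as property $(P_2)$~\cite{ALN} and as firm
nonexpansiveness~\cite{KR}. The following two results are the starting
point of this paper.

\begin{theorem}[{\cite[Lemma 3.1, Theorems 4.2 and 4.8]{K}}]\label{thm:K}
A firmly metrically nonspreading self-mapping of an Hadamard space is
nonexpansive. It has a fixed point exactly when it has a bounded orbit, and
then every orbit is $\Delta$-convergent to a fixed point.
\end{theorem}

\begin{theorem}[\cite{AK}, the case $\alpha=1/2$]\label{thm:AK}
A metrically nonspreading self-mapping of a nonempty closed convex subset
of a uniformly convex Banach space has a fixed point exactly when it has a
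bounded orbit.
\end{theorem}

See Suzuki~\cite{S} for related existence and convergence theorems. In a
Hilbert space, translations show that the bounded orbit is needed, and
convergence in norm may fail~\cite{GL}.

Condition~\eqref{eq:def} makes sense in every Banach space, but a Banach
space is an Hadamard space only when it is a Hilbert space. We therefore
ask: \emph{what are the firmly metrically nonspreading self-mappings of
$L^p$, and what becomes of Theorem~\ref{thm:K} there?} We know of no earlier
work on this question. The related inequalities studied in uniformly convex
metric spaces~\cite{ALN,BLL} are adjusted by the convexity parameters of the
space, whereas we leave~\eqref{eq:def} unchanged.

It turns out that much more is true than in Hilbert spaces. Call a Banach
space \emph{Hilbertizable} if it is isomorphic to a Hilbert space. An
infinite dimensional $L^p$ space with $p\ne2$ is not Hilbertizable.

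\begin{theorem}\label{thm:A}
Let $1<p<\infty$ and let $E$ be a closed subspace of $L^p$ which is not
Hilbertizable. Then there are $C>0$ and $\theta\in(0,1)$, depending only on
$E$, with the following property. If $T\colon E\to E$ is firmly metrically
nonspreading and $x\in E$, then $T$ has a fixed point $w$ such that
\[
 \norm{T^nx-w}\le C\theta^n\norm{x-Tx}\qquad(n\ge0).
\]
\end{theorem}

This contrasts with Ray's theorem~\cite{Ray} and its version for
nonspreading mappings in Banach spaces~\cite{TYK}, in which the fixed point
property of a closed convex set forces it to be bounded. For $p>2$ we can
describe all the mappings. Let $J$ be the normalized duality mapping of $E$.

\begin{theorem}\label{thm:B}
Let $2<p<\infty$ and let $E\neq\{0\}$ be a closed subspace of $L^p$. Then
$E$ is not Hilbertizable if and only if every firmly metrically nonspreading
$T\colon E\to E$ other than the identity satisfies
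\begin{equation}\label{eq:strong}
 \norm{Tx-Ty}^2\le\ip{Tx-Ty}{J(x-Tx)-J(y-Ty)}\qquad(x,y\in E).
\end{equation}
\end{theorem}

This yields an analogue of Minty's theorem (Corollary~\ref{cor:minty}). It
also allows us to decide when the first assertion of Theorem~\ref{thm:K}
remains true.

\begin{theorem}\label{thm:C}
Let $1<p<\infty$ and let $L^p$ be infinite dimensional. Then all firmly
metrically nonspreading self-mappings of $L^p$ are nonexpansive if and only
if $2\le p\le5$. For $p>2$, the largest Lipschitz constant of such a mapping
other than the identity is $\sqrt{p-1}/2$.
\end{theorem}

After some examples in Section~\ref{sec:ex}, we treat the case $p>2$ in
Section~\ref{sec:large} and the case $p<2$ in Section~\ref{sec:small}.
Theorem~\ref{thm:C} is proved in Section~\ref{sec:app}. Three classical
ideas enter the proofs: detecting Hilbertizability by second derivatives of
the norm (see \cite[Chapter V]{DGZ}), the almost disjoint sequences of Kadec
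and Pe\l czy\'nski~\cite{KP}, and estimating a mapping along the edges of a
discrete cube, as in Enflo~\cite{Enflo}.

\section{Preliminaries}

In what follows, $L^p$ is the real Lebesgue space of an arbitrary measure,
$1<p<\infty$, $1/p+1/q=1$, and $E$ is a closed linear subspace of $L^p$. We
put $\supp u=\{u\ne0\}$ and call $u,v$ disjoint if $\abs u\wedge\abs v=0$.
The space $E$ is uniformly convex and uniformly smooth. Its duality mapping
$J\colon E\to E^*$ is the derivative of $\norm{\cdot}^2/2$ and is a strictly
monotone homeomorphism. For $u\ne0$,
\[
 \ip h{Ju}=\norm u^{2-p}\int\abs u^{p-1}(\sgn u)\,h.
\]
We write $\phi(b,a)=\norm b^2-2\ip b{Ja}+\norm a^2\ge0$.

For $p>2$, put $K=p-1$. The second derivative of $\norm\cdot^2/2$ at $v\ne0$
is the symmetric bilinear form
\[
 g_v(h,k)=K\norm v^{2-p}\int\abs v^{p-2}hk
 -(p-2)\norm v^{-2}\ip h{Jv}\ip k{Jv}.
\]
With the convention $g_0=0$, we have
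\begin{equation}\label{eq:taylor}
\begin{split}
 \ip k{J(a+h)-Ja}&=\int_0^1g_{a+\sigma h}(h,k)\,d\sigma,\\
 \phi(a+h,a)&=2\int_0^1(1-\sigma)g_{a+\sigma h}(h,h)\,d\sigma.
\end{split}
\end{equation}
The next two lemmas collect standard estimates.

\begin{lemma}\label{lem:g}
Let $p>2$.
\begin{enumerate}
\item[(i)] If $v\ne0$, then
\[
 \norm v^{2-p}\int\abs v^{p-2}h^2\le g_v(h,h)
 \le K\left(\frac{\norm{v1_{\supp h}}}{\norm v}\right)^{p-2}\norm h^2.
\]
\item[(ii)] The mapping $v\mapsto g_v$ is uniformly continuous on
$\{\norm v\ge1/2\}$ for the norm of bilinear forms.
\item[(iii)] $\norm{Ja-Jb}^2\le K\ip{a-b}{Ja-Jb}$ for all $a,b\in E$. In
particular, $J$ is $K$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in (i) follows from the Cauchy--Schwarz inequality and the
upper bound from H\"older's inequality. For (ii), note that
$g_v=g_{v/\norm v}$ and that $v\mapsto\abs v^{p-2}\in L^{p/(p-2)}$ and
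$v\mapsto\abs v^{p-2}v\in L^q$ are uniformly continuous on the unit sphere.
For (iii), let $G=\int_0^1g_{b+\sigma(a-b)}\,d\sigma$. By (i),
$0\le G(k,k)\le K\norm k^2$, so
\[
 \ip k{Ja-Jb}^2=G(a-b,k)^2\le K\norm k^2\ip{a-b}{Ja-Jb}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weight}
Let $p<2$, let $a,b\in L^p$ with $a\ne0$, and let $W\in L^p$ satisfy
$W\ge\abs a\vee\abs b$. Then
\[
 \phi(b,a)\ge(p-1)\norm a^{2-p}\int_{\{W>0\}}W^{p-2}(b-a)^2.
\]
\end{lemma}

\begin{proof}
On $\{W>0\}$, Taylor's formula gives
\[
 \abs b^p-\abs a^p\ge p\abs a^{p-1}(\sgn a)(b-a)
 +\tfrac12p(p-1)W^{p-2}(b-a)^2.
\]
Integrate this and use
$\norm b^2-\norm a^2\ge\frac2p\norm a^{2-p}(\norm b^p-\norm a^p)$, which
holds because $r\mapsto r^{2/p}$ is convex.
\end{proof}

We also use the sharp uniform convexity inequality (see~\cite{BCL}) in the
form
\begin{equation}\label{eq:BCL}
 \phi(b,a)\ge(p-1)\norm{b-a}^2\qquad(1<p\le2).
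\end{equation}

Fix a free ultrafilter $\U$ on $\N$. The ultrapower $(L^p)_\U$ is lattice
isometric to an $L^p$ space~\cite{H}. Hence $E_\U$ is again a closed
subspace of an $L^p$ space, and it contains $E$ isometrically. The class of
a bounded sequence $\{x_k\}$ is written $[x_k]$. The following is a form of
the Kadec--Pe\l czy\'nski dichotomy~\cite{KP}.

\begin{lemma}\label{lem:KP}
Let $p>2$ and $E\ne\{0\}$.
\begin{enumerate}
\item[(i)] If $E$ is not Hilbertizable and $w\in L^p$, then $E_\U$ contains
a sequence of pairwise disjoint unit vectors which are disjoint from $w$.
\item[(ii)] If $E$ is Hilbertizable, then there are a unit vector $u\in E$
and $c>0$ such that $\int\abs u^{p-2}h^2\ge c\norm h^2$ for all $h\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0\le W\in L^p$, the quadratic form $\int W^{p-2}h^2$ is bounded on
$E$. Since $E$ is not Hilbertizable, its infimum on the unit sphere of $E$
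is zero. As $(W\wedge\abs h)^p\le W^{p-2}h^2$, we can choose unit vectors
$e_i^k\in E$, by induction on $i$, such that
\[
 \Bigl\lVert\Bigl(\abs w+\sum_{j<i}\abs{e_j^k}\Bigr)\wedge\abs{e_i^k}
 \Bigr\rVert\le\frac1k.
\]
The vectors $e_i=[e_i^k]$ are as required.

(ii) Suppose that there is no such $u$. Let $v_1,\dots,v_m\in E$ be nonzero
and put $W=\sum_j\abs{v_j}$. Some linear combination $u$ of the $v_j$ has
the same support as $W$, because $v+\lambda v'$ has the same support as
$\abs v+\abs{v'}$ for all but countably many $\lambda$. There are unit
vectors $h_k\in E$ with $\int\abs u^{p-2}h_k^2\to0$. Along a subsequence,
$h_k\to0$ almost everywhere on $\supp W$, and hence
$\norm{W\wedge\abs{h_k}}\to0$. The construction in (i), with $w=0$, now
embeds $\ell^p$ in $E_\U$. This is impossible, since $E_\U$ is
Hilbertizable.
\end{proof}

If $A\colon E\to2^{E^*}$ is maximal monotone, then for each $x\in E$ there
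is exactly one $y\in E$ with $J(x-y)\in Ay$; see~\cite{R}. The mapping
$R_A\colon x\mapsto y$, that is, $(I+J^{-1}A)^{-1}$, is the
\emph{resolvent} of $A$. If $A=\partial\psi$ for a proper lower
semicontinuous convex function $\psi$, then $R_Ax$ minimizes
$\psi+\norm{\,\cdot-x}^2/2$, and $R_A$ is the proximity mapping of $\psi$.
We call $A$ \emph{$1$-strongly monotone} if
$\ip{y-y'}{a-a'}\ge\norm{y-y'}^2$ whenever $a\in Ay$ and $a'\in Ay'$.

\section{Examples of firmly metrically nonspreading mappings}\label{sec:ex}

We first rewrite the definition. Given $T\colon E\to E$ and $x,y\in E$, put
$u=x-Tx$, $v=y-Ty$, and $h=Tx-Ty$. Then \eqref{eq:def} reads
\begin{equation}\label{eq:phi}
\begin{split}
 2\norm h^2&\le\norm{u+h}^2-\norm u^2+\norm{v-h}^2-\norm v^2\\
 &=2\ip h{Ju-Jv}+\phi(u+h,u)+\phi(v-h,v).
\end{split}
\end{equation}
Equivalently, with $c_\lambda=\lambda Tx+(1-\lambda)Ty$,
\begin{equation}\label{eq:int}
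 \norm h^2\le\int_0^1\ip h{J(x-c_\lambda)-J(y-c_\lambda)}\,d\lambda.
\end{equation}
Thus, for $p>2$, every firmly metrically nonspreading mapping is
$K$-Lipschitz. Note also that \eqref{eq:def} is preserved under conjugation
by translations and dilations.

Since $\phi\ge0$, \eqref{eq:strong} implies \eqref{eq:phi}. This gives the
basic example.

\begin{example}\label{ex:res}
The resolvent of a $1$-strongly monotone maximal monotone operator satisfies
\eqref{eq:strong} and is firmly metrically nonspreading.
\end{example}

One instance is the proximity mapping of $y\mapsto\frac12\sum_iy_i^2$ on
$\ell^p$ with $p>2$. For another, take a unit vector $e\in E$, and let
$\psi(\tau e)=\tau^2/2$ and $\psi=\infty$ outside $\R e$. Then
$\partial\psi(\tau e)=\{a\in E^*:\ip ea=\tau\}$, so $\partial\psi$ is
$1$-strongly monotone. Its resolvent $T_e$ satisfies
\begin{equation}\label{eq:Te}
 T_e\bigl(u+\ip e{Ju}e\bigr)=\ip e{Ju}e\qquad(u\in E).
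\end{equation}

\begin{example}\label{ex:small}
Let $p\le2$. Then $x\mapsto1_Sx$, where $S$ is measurable, and
$x\mapsto(p-1)x$ are firmly metrically nonspreading on $L^p$.
\end{example}

\begin{proof}
For the first mapping, $u$ and $v$ are disjoint from $h$. Hence
$\norm{u+h}^2\ge\norm u^2+\norm h^2$, and likewise for $v-h$. For
$Tx=\lambda x$ with $0<\lambda\le1$, we have
$2\ip h{Ju-Jv}=\lambda(1-\lambda)(\phi(x,y)+\phi(y,x))$. By \eqref{eq:BCL},
the right hand side of \eqref{eq:phi} is then at least
$2(p-1)\lambda^{-1}\norm h^2$.
\end{proof}

So for $p<2$ a mapping other than the identity can have many fixed points,
and in Theorem~\ref{thm:A} with $E=L^p$ we must have $\theta\ge p-1$.

\begin{remark}
Translations show the role of the hypotheses of Theorem~\ref{thm:A}. Every
translation of a normed space is metrically nonspreading, so the word
``firmly'' is needed. Translation by $a$ satisfies \eqref{eq:def} exactly
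when
\[
 2\norm z^2+2\norm a^2\le\norm{z+a}^2+\norm{z-a}^2
\]
for all $z$. This holds for the first unit vector of $\ell^1$, so $p=1$ must
be excluded. It also holds for $a=(1,0)$ in $\R\oplus_2\ell^p$, so the
theorem does not survive a uniformly convex and uniformly smooth renorming.
\end{remark}

\section{The structure of the mappings for $p>2$}\label{sec:large}

To prove \eqref{eq:strong} we must remove the two $\phi$ terms from
\eqref{eq:phi}. The next lemma lets us add a large disjoint part to a
nonzero displacement $x-Tx$ while hardly moving the image $Tx$. Here $\E$
and $\mathbb P$ refer to the uniform distribution on $\{-1,1\}^n$.

\begin{lemma}\label{lem:key}
Let $p>2$, let $T\colon E\to E$ be firmly metrically nonspreading, and let
$x\in E$ satisfy $u=x-Tx\ne0$. Suppose that $e_1,e_2,\dots\in E$ are
pairwise disjoint unit vectors which are disjoint from $u$. For $n\in\N$,
$\varepsilon\in\{-1,1\}^n$, and $s\ge0$, put
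\[
 z=n^{-1/p}\sum_{i=1}^n\varepsilon_ie_i,\qquad
 u_s=(1+s^p)^{1-2/p}\bigl(u+s\norm uz\bigr).
\]
Then $\lim_n\E\norm{T(Tx+u_s)-Tx}^2=0$ for every $s\ge0$.
\end{lemma}

\begin{proof}
We may assume that $Tx=0$ and $\norm u=1$. By disjointness, $\norm z=1$,
$\norm{u_s}\ge1$, and
\begin{equation}\label{eq:Jus}
 Ju_s=Ju+s^{p-1}Jz,\qquad Jz=n^{-1/q}\sum_{i=1}^n\varepsilon_iJe_i.
\end{equation}
The number $\norm{u_t-u_s}$ is a continuous function of $(s,t)$ which does
not depend on $n$ or $\varepsilon$. Put $h_s=Tu_s$. Then $h_0=0$ and
$\norm{h_s}\le K\norm{u_s-u_0}$, so $h_s$ is bounded uniformly in $n$ and
$\varepsilon$.

By Lemma~\ref{lem:g}(ii), there is $\delta\in(0,1/(8K)]$ such that
\begin{equation}\label{eq:delta}
 \norm{g_v-g_{v'}}\le\tfrac12\quad\text{if }
 \norm v,\norm{v'}\ge\tfrac12\text{ and }\norm{v-v'}\le\delta.
\end{equation}
Suppose that $\E\norm{h_s}^2\to0$, $t>s$, and $\norm{u_t-u_s}\le\delta$. We
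show that $\E\norm{h_t}^2\to0$. This proves the lemma, since every parameter
is reached from $0$ in finitely many such steps. Below, $C$ denotes
constants independent of $n$, $\varepsilon$, and $i$.

Let $G=\{\varepsilon:\norm{h_s}\le1/8\}$. Then $\mathbb P(G)\to1$, and
$\norm{h_t}\le\norm{h_s}+K\delta\le1/4$ on $G$. We first prove that
\begin{equation}\label{eq:corr}
 \E\ip{h_t}{Jz}\to0.
\end{equation}
Let $\varepsilon^i$ be $\varepsilon$ with its $i$th sign reversed, and put
$\Delta_i=h_t(\varepsilon)-h_t(\varepsilon^i)$. The vector
$u_t(\varepsilon)-u_t(\varepsilon^i)$ is a multiple of $e_i$ of norm at most
$Cn^{-1/p}$. Hence $\norm{\Delta_i}\le Cn^{-1/p}$ for every $\varepsilon$.
More precisely, \eqref{eq:int} and \eqref{eq:taylor} give
\[
 \norm{\Delta_i}^2\le Cn^{-1/p}\sup_v\abs{g_v(e_i,\Delta_i)},
\]
where $v$ ranges over the vectors $b-c$ with
$b\in[u_t(\varepsilon),u_t(\varepsilon^i)]$ and
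$c\in[h_t(\varepsilon),h_t(\varepsilon^i)]$. All these vectors are within
$Cn^{-1/p}$ of $d=u_t(\varepsilon)-h_t(\varepsilon)$.

Let $\varepsilon\in G$. Then $3/4\le\norm d\le C$, so $\norm v\ge1/2$ when
$n$ is large. Put $\gamma=(p-2)/2\in(0,p)$. The Cauchy--Schwarz inequality
for $g_v$ and Lemma~\ref{lem:g}(i) yield
\[
 \norm{\Delta_i}\le Cn^{-1/p}a_i^\gamma,\qquad
 a_i=\norm{d1_{\supp e_i}}+n^{-1/p}.
\]
Since the $e_i$ are disjoint, $\sum_{i=1}^na_i^p\le C$. By Jensen's
inequality, $\sum_{i=1}^na_i^\gamma\le Cn^{1-\gamma/p}$. Thus
$\sum_i\norm{\Delta_i}$ is at most $Cn^{1/q-\gamma/p}$ on $G$ and at most
$Cn^{1/q}$ everywhere. By \eqref{eq:Jus} and the symmetry
$\varepsilon\mapsto\varepsilon^i$,
\[
 \abs{\E\ip{h_t}{Jz}}
 =\frac{n^{-1/q}}2\Bigl\lvert\sum_{i=1}^n
 \E\,\varepsilon_i\ip{\Delta_i}{Je_i}\Bigr\rvert
 \le C\bigl(n^{-\gamma/p}+1-\mathbb P(G)\bigr).
\]
This proves \eqref{eq:corr}.

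We now compare $u_t$ and $u_s$ for the same $\varepsilon\in G$. Put
$k=h_t-h_s$. If $c\in[h_s,h_t]$, then $\norm c\le1/4$ and
$\norm c\le\norm{h_s}+\norm k$. By \eqref{eq:taylor}, \eqref{eq:Jus}, and
\eqref{eq:delta},
\begin{align*}
 &\ip k{J(u_t-c)-J(u_s-c)}\\
 &\quad=\ip k{Ju_t-Ju_s}
 -\int_0^1(g_{u_t-\sigma c}-g_{u_s-\sigma c})(c,k)\,d\sigma\\
 &\quad\le(t^{p-1}-s^{p-1})\ip k{Jz}
 +\tfrac12\norm k\bigl(\norm{h_s}+\norm k\bigr).
\end{align*}
Inserting this in \eqref{eq:int}, we obtain
\[
 \norm k^2\le2(t^{p-1}-s^{p-1})\ip{h_t}{Jz}+C\norm{h_s}\quad\text{on }G.
\]
All the terms are uniformly bounded on $\{-1,1\}^n$ and
$\mathbb P(G)\to1$. Hence \eqref{eq:corr} gives $\E\norm k^2\to0$, and
therefore $\E\norm{h_t}^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Suppose first that $E$ is not Hilbertizable, and let $T\ne I$ be firmly
metrically nonspreading. The set $D=\{x\in E:Tx\ne x\}$ is open and
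nonempty. Let $x,y\in D$ and let $u,v,h$ be as in \eqref{eq:phi}.

Since $T$ is Lipschitz, $[x_k]\mapsto[Tx_k]$ is a firmly metrically
nonspreading extension of $T$ to $E_\U$, which we also denote by $T$. By
Lemma~\ref{lem:KP}(i), $E_\U$ contains pairwise disjoint unit vectors $e_i$
which are disjoint from $u$, $v$, and $h$. Fix $s>0$ and define $u_s$ and
$v_s$ from $u$ and $v$ as in Lemma~\ref{lem:key}, with the same $z$. By that
lemma, applied in $E_\U$, we can choose signs for each $n$ so that
\[
 \norm{T(Tx+u_s)-Tx}^2+\norm{T(Ty+v_s)-Ty}^2\to0.
\]
The norms of $u_s$, $v_s$, $u_s+h$, and $v_s-h$ do not depend on $n$ or on
the signs. Applying \eqref{eq:phi} to the points $Tx+u_s$ and $Ty+v_s$ and
letting $n\to\infty$, we get
\begin{align*}
 2\norm h^2&\le\norm{u_s+h}^2-\norm{u_s}^2+\norm{v_s-h}^2-\norm{v_s}^2\\
 &=2\ip h{Ju-Jv}+\phi(u_s+h,u_s)+\phi(v_s-h,v_s).
\end{align*}
In the last line we used \eqref{eq:Jus}, rescaled, and $\ip h{Jz}=0$. Put
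$\rho=(1+s^p)^{1-2/p}\ge1$. For $\sigma\in[0,1]$,
\[
 \norm{(u_s+\sigma h)1_{\supp h}}\le\rho(\norm u+\norm h),\qquad
 \norm{u_s+\sigma h}\ge\rho s\norm u.
\]
By Lemma~\ref{lem:g}(i) and \eqref{eq:taylor},
$\phi(u_s+h,u_s)=O(s^{2-p})$, and likewise for $\phi(v_s-h,v_s)$. Letting
$s\to\infty$ proves \eqref{eq:strong} for $x,y\in D$. By continuity it holds
on $\overline D$.

The points of $\partial D$ are fixed, so \eqref{eq:strong} shows that
$\partial D$ has at most one point. As $\dim E\ge2$, the set
$E\setminus\partial D$ is connected, and $D$ is open and closed in it. Hence
$\overline D=E$, as required.

Suppose next that $E$ is Hilbertizable. By Lemmas~\ref{lem:KP}(ii)
and~\ref{lem:g} and by \eqref{eq:taylor}, there are a unit vector $u_0\in E$,
$r>0$, and $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:local}
 \phi(u+h,u)\ge2\kappa\norm h^2\quad
 \text{if }u,h\in E,\ \norm{u-u_0}\le r,\ \norm h\le r.
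\end{equation}
Choose an inner product $(\cdot\mid\cdot)$ on $E$ whose norm $\abs\cdot_H$ is
equivalent to $\norm\cdot$ and satisfies $\inf_{\norm h=1}\abs h_H=1$. For
small $\delta>0$, let $B=\{y\in E:\abs y_H\le\delta\}$. Let $T$ be the
proximity mapping of the function which equals
$\ip y{Ju_0}+\frac{1-\kappa}2\abs y_H^2$ on $B$ and $\infty$ elsewhere. Then
\[
 J(x-Tx)=Ju_0+(1-\kappa+\lambda_x)(Tx\mid\cdot\,),
\]
where $\lambda_x\ge0$, and $\lambda_x=0$ unless $\abs{Tx}_H=\delta$. Let
$u,v,h$ be as in \eqref{eq:phi}. If $\lambda_x>0$, then
$\abs{Tx-h}_H\le\abs{Tx}_H$, so $(Tx\mid h)\ge\abs h_H^2/2$. Arguing in the
same way for $y$, we obtain
\[
 \ip h{Ju-Jv}\ge\Bigl(1-\kappa+\frac{\lambda_x+\lambda_y}2\Bigr)\abs h_H^2.
\]
If $\lambda_x\ge2$, this implies \eqref{eq:phi}. If $\lambda_x<2$, then
$\norm{Ju-Ju_0}=O(\delta)$ and $\norm h\le2\delta$, uniformly in $x$ and
$y$. Since $J^{-1}$ is continuous, \eqref{eq:local} applies when $\delta$ is
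small enough, and \eqref{eq:phi} follows again. Thus $T$ is firmly
metrically nonspreading, and $T\ne I$ because its range is bounded.

Finally, choose $h\in B$ with $(1-\kappa)\abs h_H^2<\norm h^2$. Then
$Tu_0=0$, and $Tx=h$ for
$x=h+J^{-1}\bigl(Ju_0+(1-\kappa)(h\mid\cdot\,)\bigr)$. Inequality
\eqref{eq:strong} fails for $x$ and $u_0$.
\end{proof}

\begin{corollary}\label{cor:half}
Let $p>2$, suppose that $E$ is not Hilbertizable, and let $T\colon E\to E$
be firmly metrically nonspreading with $T\ne I$. Then $T$ has exactly one
fixed point $w$, and
\[
 \norm{Tx-w}\le\tfrac12\norm{x-w}\qquad(x\in E).
\]
The factor $1/2$ is optimal.
\end{corollary}

\begin{proof}
Taking $y=Tx$ in \eqref{eq:strong} gives
$2\norm{Tx-T^2x}\le\norm{x-Tx}$. Hence every orbit converges, and its limit
is a fixed point. By \eqref{eq:strong} there is only one fixed point $w$.
For $x\ne w$ and $u=x-Tx\neq0$, \eqref{eq:strong} gives
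\[
 \norm{x-w}\norm u\ge\ip{x-w}{Ju}\ge\norm u^2+\norm{Tx-w}^2
 \ge2\norm u\norm{Tx-w}.
\]
Optimality follows from \eqref{eq:Te}, since $T_e0=0$ and $T_e(2e)=e$.
\end{proof}

\section{Asymptotic behavior of the Picard iteration}\label{sec:small}

By Example~\ref{ex:small}, Corollary~\ref{cor:half} fails for $p<2$, and we
need a different argument. We show that very slow orbits produce a line in
$E_\U$ in whose direction the norm has a bounded second derivative.

Let $T\colon E\to E$ be firmly metrically nonspreading, let $x\in E$, and
put $d_n=T^nx-T^{n+1}x$. Applying \eqref{eq:phi} to $T^nx$ and $T^{n+1}x$,
we get
\begin{equation}\label{eq:orbit}
 \norm{d_n}^2+3\norm{d_{n+1}}^2\le\norm{d_n+d_{n+1}}^2.
\end{equation}
By the triangle inequality, $\{\norm{d_n}\}$ is therefore nonincreasing.

\begin{lemma}\label{lem:N}
Let $p<2$ and suppose that $E$ is not Hilbertizable. Then there is $N\in\N$
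such that
\[
 \norm{T^Nx-T^{N+1}x}\le\tfrac12\norm{x-Tx}
\]
for every firmly metrically nonspreading $T\colon E\to E$ and every
$x\in E$.
\end{lemma}

\begin{proof}
Suppose not. Then for each $k\in\N$ some firmly metrically nonspreading
$T_k$ has an orbit with $\norm{d_{2k^2}}>\norm{d_0}/2$. Splitting these
steps into $k$ blocks, we find $m$ with
$\norm{d_{m+2k}}\ge2^{-1/k}\norm{d_m}>0$. Shift the index by $m+k$ and
conjugate $T_k$ by a translation and a dilation. We obtain points $x_j^k$
such that $x_0^k=0$, $\norm{x_1^k}=1$, and
\[
 T_kx_j^k=x_{j+1}^k,\qquad 2^{-1/k}\le\norm{x_j^k-x_{j+1}^k}\le2^{1/k}
 \qquad(\abs j\le k).
\]
For each integer $j$, put $x_j=[x_j^k]\in E_\U$. The vectors $x_j-x_{j+1}$
have norm one, and by \eqref{eq:orbit} the sum of two consecutive ones has
norm two. Since $E_\U$ is strictly convex, they all equal one unit vector
$u$. Thus $x_j=-ju$.

From now on we work in the $L^p$ space containing $E_\U$. Let
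$H=\{\xi\in E_\U:\ip\xi{Ju}=0\}$ and let $\xi=[\xi_k]\in H$. The sequence
$y_k=T_k\xi_k$ is bounded, because \eqref{eq:def} for $\xi_k$ and $0$ gives
\[
 2\norm{y_k-x_1^k}^2\le\norm{y_k}^2+\norm{x_1^k-\xi_k}^2.
\]
Put $y=[y_k]$. Passing to the limit in \eqref{eq:def} for $\xi_k$ and
$x_j^k$, we obtain
\begin{equation}\label{eq:axis}
 2\norm{y+(j+1)u}^2+\norm{\xi-y}^2+1\le\norm{y+ju}^2+\norm{\xi+(j+1)u}^2
\end{equation}
for all integers $j$. For fixed $a$, smoothness of the norm gives
$\norm{a+ju}^2=j^2+2j\ip a{Ju}+o(\abs j)$ as $\abs j\to\infty$. Hence
\eqref{eq:axis} implies $2j(\ip y{Ju}+1)\le o(\abs j)$ for both signs of
$j$, and so $\ip y{Ju}=-1$.

Write $y=-u-\eta$ with $\eta\in H$, and put $b=u+\eta/2$. Then
$\norm b\ge\ip b{Ju}=1$. For $j=-1$, \eqref{eq:axis} reads
\[
 2\norm{u+\eta}^2+\norm{u+\eta+\xi}^2+1\le4\norm b^2+\norm\xi^2,
\]
that is,
\begin{equation}\label{eq:three}
 2\phi(u+\eta,b)+2\phi(u,b)+\phi(u+\eta+\xi,u)\le\norm\xi^2.
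\end{equation}
By \eqref{eq:BCL}, this implies $(p-1)\norm\eta^2\le\norm\xi^2$. Now apply
Lemma~\ref{lem:weight} to the three terms of \eqref{eq:three} with
$W=\abs u+\abs\eta+\abs\xi$. Since $\eta^2+(\eta+\xi)^2\ge\xi^2/2$, we get
\[
 \int_{\supp\xi}W^{p-2}\xi^2\le\frac2{p-1}\norm\xi^2.
\]
Use this with $\xi/n$ in place of $\xi$ and multiply by $n^2$. The
corresponding weights $W_n$ converge to $\abs u$ in norm, and hence almost
everywhere along a subsequence. By Fatou's lemma, $\xi$ vanishes almost
everywhere outside $\supp u$, and
\[
 Q(\xi):=\int_{\supp u}\abs u^{p-2}\xi^2\le\frac2{p-1}\norm\xi^2.
\]
On the other hand, H\"older's inequality gives
\[
 \norm\xi^p=\int_{\supp u}\bigl(\abs u^{p-2}\xi^2\bigr)^{p/2}
 \abs u^{p(2-p)/2}\le Q(\xi)^{p/2}.
\]
Thus $Q^{1/2}$ is an equivalent Hilbert norm on the closed hyperplane $H$ of
$E_\U$. It follows that $E_\U$, and hence $E$, is Hilbertizable. This is a
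contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The hypothesis excludes $p=2$. Let $p>2$. The assertion is trivial for
$T=I$. Otherwise Corollary~\ref{cor:half} gives
$\norm{x-w}\le2\norm{x-Tx}$, and we can take $C=2$ and $\theta=1/2$.

Let $p<2$ and put $\theta=2^{-1/N}$, with $N$ as in Lemma~\ref{lem:N}. Since
$\{\norm{d_n}\}$ is nonincreasing, $\norm{d_n}\le2\theta^n\norm{d_0}$. Hence
$\{T^nx\}$ converges to some $w\in E$, and the estimate holds with
$C=2/(1-\theta)$. Letting $n\to\infty$ in \eqref{eq:def} for $T^nx$ and $w$
gives $3\norm{Tw-w}^2\le\norm{Tw-w}^2$. Therefore $Tw=w$.
\end{proof}

\begin{remark}
For $p<2$ the proof gives no explicit value of $\theta$. We also do not
determine which Hilbertizable subspaces of $L^p$ satisfy the conclusion of
Theorem~\ref{thm:A}.
\end{remark}

\section{Applications to monotone operators and nonexpansiveness}
\label{sec:app}

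In Hadamard spaces, the resolvent of every monotone operator satisfying a
range condition is firmly metrically nonspreading~\cite{KR},
\cite[Lemma~6.1]{K}. In our setting there is an exact correspondence with a
smaller class of operators. The passage from a mapping to an operator used
below is the standard one for mappings of type (P)~\cite{AKT}.

\begin{corollary}\label{cor:minty}
Let $p>2$ and suppose that $E$ is not Hilbertizable. A mapping
$T\colon E\to E$ is firmly metrically nonspreading if and only if $T=I$ or
$T$ is the resolvent of a $1$-strongly monotone maximal monotone operator.
In the second case,
\[
 \norm{Tx-Ty}\le\frac{\sqrt{p-1}}2\norm{x-y}\qquad(x,y\in E).
\]
\end{corollary}

\begin{proof}
Sufficiency is Example~\ref{ex:res}. Conversely, let $T\ne I$ be firmly
metrically nonspreading. By Theorem~\ref{thm:B}, the operator $A$ with graph
$\{(Tx,J(x-Tx)):x\in E\}$ is $1$-strongly monotone. Let
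$(y,a)\in E\times E^*$ be monotonically related to this graph, and put
$x=y+J^{-1}a$. Then
\[
 \ip{Tx-y}{J(x-Tx)-J(x-y)}\ge0.
\]
Since $J$ is strictly monotone, $Tx=y$ and $a\in Ay$. Hence $A$ is maximal
monotone and $T=R_A$.

Let $u,v,h$ be as in \eqref{eq:phi} and put $b=Ju-Jv$. Since $x-y=h+u-v$,
\eqref{eq:strong} and Lemma~\ref{lem:g}(iii) give
\[
 \norm h^2\le\ip{x-y}b-\ip{u-v}b
 \le\norm{x-y}\norm b-\frac{\norm b^2}K\le\frac K4\norm{x-y}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
The case $p=2$ is contained in Theorem~\ref{thm:K}. For $p\ne2$, fix
pairwise disjoint unit vectors $e_1,e_2,e_3\in L^p$.

Let $p>2$. By Corollary~\ref{cor:minty}, and since $\sqrt K/2\le1$ exactly
when $p\le5$, it suffices to find $e$ such that the Lipschitz constant of
$T_e$ is at least $\sqrt K/2$. Put
\[
 u_0=2^{-1/p}(e_1+e_2),\quad\xi=2^{-1/p}(e_1-e_2),\quad
 e=K^{-1/2}\xi+(1-K^{-p/2})^{1/p}e_3.
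\]
These are unit vectors. We have $\ip e{Ju_0}=0$, $g_{u_0}(\xi,\xi)=K$, and
$g_{u_0}(e_3,\cdot)=0$. Hence $u_\sigma=u_0+\sigma(2\xi-\sqrt Ke)$ satisfies
$\ip e{Ju_\sigma}=\sigma\sqrt K+o(\sigma)$ as $\sigma\downarrow0$. By
\eqref{eq:Te}, the points $x_\sigma=u_\sigma+\ip e{Ju_\sigma}e$ satisfy
\[
 x_\sigma-x_0=2\sigma\xi+o(\sigma),\qquad
 T_ex_\sigma-T_ex_0=\sigma\sqrt Ke+o(\sigma),
\]
as required.

Let $p<2$. Take $\alpha,\beta\in(0,1)$ with $\alpha^p+\beta^p=1$, and put
\[
 e=\alpha e_1+\beta e_2,\qquad
 \tau=\frac{\alpha\sigma^{p-1}}{1+\beta^2},\qquad
 u_\sigma=\sigma e_1+(1-\beta\tau)e_2.
\]
As $\sigma\downarrow0$, we have $\sigma=o(\tau)$ and
$\norm{u_\sigma}=1-\beta\tau+O(\sigma^p)$. Therefore
\[
 \ip e{Ju_\sigma}=\alpha\sigma^{p-1}+\beta(1-\beta\tau)+o(\tau)
 =\beta+\tau+o(\tau).
\]
With $x_\sigma$ defined as before,
\[
 x_\sigma-x_0=\alpha\tau e_1+o(\tau),\qquad
 T_ex_\sigma-T_ex_0=\tau e+o(\tau).
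\]
Since $\alpha<1$, the mapping $T_e$ is not nonexpansive.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} K.~Aoyama and F.~Kohsaka, \emph{Fixed point theorem for
$\alpha$-nonexpansive mappings in Banach spaces}, Nonlinear Anal.
\textbf{74} (2011), 4387--4391.

\bibitem{AKT} K.~Aoyama, F.~Kohsaka, and W.~Takahashi, \emph{Three
generalizations of firmly nonexpansive mappings: their relations and
continuity properties}, J. Nonlinear Convex Anal. \textbf{10} (2009),
131--147.

\bibitem{ALN} D.~Ariza-Ruiz, G.~L\'opez-Acedo, and A.~Nicolae, \emph{The
asymptotic behavior of the composition of firmly nonexpansive mappings},
J. Optim. Theory Appl. \textbf{167} (2015), 409--429.

\bibitem{BCL} K.~Ball, E.~A.~Carlen, and E.~H.~Lieb, \emph{Sharp uniform
convexity and smoothness inequalities for trace norms}, Invent. Math.
\textbf{115} (1994), 463--482.

\bibitem{BLL} A.~B\"erd\"ellima, F.~Lauster, and D.~R.~Luke,
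\emph{$\alpha$-firmly nonexpansive operators on metric spaces},
arXiv:2104.11302.

\bibitem{DGZ} R.~Deville, G.~Godefroy, and V.~Zizler, \emph{Smoothness and
renormings in Banach spaces}, Longman, Harlow, 1993.

\bibitem{Enflo} P.~Enflo, \emph{On the nonexistence of uniform
homeomorphisms between $L_p$-spaces}, Ark. Mat. \textbf{8} (1969), 103--105.

\bibitem{GL} A.~Genel and J.~Lindenstrauss, \emph{An example concerning
fixed points}, Israel J. Math. \textbf{22} (1975), 81--86.

\bibitem{H} S.~Heinrich, \emph{Ultraproducts in Banach space theory},
J. Reine Angew. Math. \textbf{313} (1980), 72--104.

\bibitem{KP} M.~I.~Kadec and A.~Pe\l czy\'nski, \emph{Bases, lacunary
sequences and complemented subspaces in the spaces $L_p$}, Studia Math.
\textbf{21} (1962), 161--176.

\bibitem{KR} H.~Khatibzadeh and S.~Ranjbar, \emph{Monotone operators and the
proximal point algorithm in complete CAT(0) metric spaces}, J. Aust. Math.
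Soc. \textbf{103} (2017), 70--90.

\bibitem{K} F.~Kohsaka, \emph{Fixed points of metrically nonspreading
mappings in Hadamard spaces}, arXiv:1811.12698.

\bibitem{Minty} G.~J.~Minty, \emph{Monotone (nonlinear) operators in Hilbert
space}, Duke Math. J. \textbf{29} (1962), 341--346.

\bibitem{Ray} W.~O.~Ray, \emph{The fixed point property and unbounded sets
in Hilbert space}, Trans. Amer. Math. Soc. \textbf{258} (1980), 531--537.

\bibitem{R} R.~T.~Rockafellar, \emph{On the maximality of sums of nonlinear
monotone operators}, Trans. Amer. Math. Soc. \textbf{149} (1970), 75--88.

\bibitem{S} T.~Suzuki, \emph{Fixed point theorems for a new nonlinear
mapping similar to a nonspreading mapping}, Fixed Point Theory Appl.
\textbf{2014}, Article 47.

\bibitem{TYK} W.~Takahashi, J.-C.~Yao, and F.~Kohsaka, \emph{The fixed point
property and unbounded sets in Banach spaces}, Taiwanese J. Math.
\textbf{14} (2010), 733--742.

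\end{thebibliography}
\end{document}
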